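\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbf R}
\newcommand{\Q}{\mathcal Q}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}

\title{Fritz John Pseudoinvex Vector Problems over Cones and Geodesic Pseudoconvexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study vector problems with a cone constraint in which every Fritz John point is a weak global minimizer. By a theorem of Ivanov, these are the FJ-pseudoinvex problems, whose definition contains an unspecified kernel. We show that the kernel can be taken from a geometry. The cones are arbitrary closed convex cones with nonempty interior, and the problem is assumed coercive, with connected feasible set.

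For locally Lipschitz data, every Fritz John point is a weak global minimizer if and only if, for each $\eps>0$, the problem is FJ-pseudoconvex up to $\eps$ along the geodesics of some complete Riemannian metric. For smooth problems with regular Fritz John points the tolerance disappears: these points are all strict global minimizers if and only if the problem is strictly FJ-pseudoconvex in some complete metric. If twice continuously differentiable data satisfy quasiconvexity assumptions only on a convex neighbourhood of the Fritz John points, then a change of variables suffices. Examples show that coercivity, regularity and strictness cannot be omitted.

2020 {\it Mathematics Subject Classification:} 90C26; 90C29; 90C46; 26B25; 53C22

{\it Key words and phrases:} vector optimization; cone constraints; Fritz John conditions; FJ-pseudoinvex problems; geodesic pseudoconvexity
\end{abstract}

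\section{Introduction}

Generalized convexity is the usual tool for turning necessary optimality conditions into sufficient ones. Pseudoconvexity requires the segment from a point $x$ to a better point $y$ to start in a direction of descent. Invexity \cite{han81,cra81} replaces $y-x$ by an arbitrary vector $\eta(x,y)$, called a kernel. A function is invex exactly when its stationary points are global minimizers \cite{ben86}. Martin \cite{mar85} found the corresponding statement for inequality constraints, and a Paretian version was given in \cite{osu98}.

Ivanov \cite{iva14} treated differentiable vector problems in which both the order and the constraint are given by cones. He proved that all Fritz John points are weak global minimizers if and only if the problem is FJ-pseudoinvex \cite[Theorem 4]{iva14}. Extending results from \cite{cro82,iva10}, he obtained the kernel $y-x$ under quasiconvexity assumptions on the whole domain \cite[Theorem 3]{iva14}. Later papers deal with locally Lipschitz data and equality constraints \cite{gut16,ant21}, and with second-order conditions \cite{iva24}. In the characterizations by pseudoinvexity the kernel is only asserted to exist point by point, and it need not lead from $x$ to $y$ in any sense. Explicit kernels for several classes of scalar functions are constructed in \cite{nis25}.

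A kernel that does lead from $x$ to $y$ is the initial velocity of a geodesic, and geodesic convexity is known to imply invexity (see \cite{rap91,pin94}). The closest results in the opposite direction that we know in the literature concern one function without constraints. A proper function with a single critical point, a minimizer, becomes radial after a homeomorphism \cite{gsw99,kva25}. Boumal, Criscitiello and Rebjock \cite{bou26} proved that a smooth function with the global Polyak--\L ojasiewicz property on a contractible complete manifold is geodesically convex in some complete metric. Sontag \cite{son26} weakened the gradient inequality. These results rest on normal forms for the function. They do not apply to vector problems by linear scalarization, because a weighted sum of the objectives may have non-minimizing critical points even when all Fritz John points are solutions (Example \ref{ex1}).

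In this paper we obtain converse results for vector problems over arbitrary cones. We prove that a coercive FJ-pseudoinvex problem with connected feasible set is geodesically FJ-pseudoconvex up to any prescribed tolerance. No convexity or smoothness is assumed. We remove the tolerance for smooth problems whose Fritz John points are strict minimizers and satisfy a rank condition and a second-order condition. Our hypotheses are not those of \cite[Theorem 4]{iva14}, which needs no compactness, but the stronger conclusions fail without coercivity.

The plan is the following. In Section \ref{s2} we construct a change of variables which compresses the part of the feasible set away from the solutions into a thin layer. In Section \ref{s3} we use it to localize the quasiconvexity assumptions of \cite[Theorem 3]{iva14}. Section \ref{s4} contains the theorem for Lipschitz data. Section \ref{s5} contains the exact theorem and the examples.

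\section{Preliminaries}\label{s2}

Let $X\subset\R^s$ be open, and let $f:X\to\R^n$ and $g:X\to\R^m$ be locally Lipschitz. Let $C\subsetneq\R^n$ and $K\subset\R^m$ be closed convex cones with nonempty interior. The unconstrained case $m=0$ is allowed. We study the problem
\[
C\text{-minimize } f(x)\quad\text{subject to}\quad g(x)\in-K, \tag{P}
\]
whose feasible set $S$ is assumed nonempty. ``Smooth'' means of class $C^\infty$.

Fix $e\in{\rm int}(C)$ and $e'\in{\rm int}(K)$. The positive polar cones have the compact convex bases
\[
\Lambda=\{\lambda\in C^*\mid\lambda\cdot e=1\},\qquad M=\{\mu\in K^*\mid\mu\cdot e'=1\}.
\]
Fix $\lambda_0$ in the relative interior ${\rm ri}(\Lambda)$. For $a,b\in\R^n$ we write $a\le b$ if $b-a\in C$, and $a<b$ if $b-a\in{\rm int}(C)$. Equivalently, $\lambda\cdot a\le\lambda\cdot b$, respectively $\lambda\cdot a<\lambda\cdot b$, for all $\lambda\in\Lambda$.

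Let $\Q$ be the family of the functions $\lambda\cdot f$, $\lambda\in\Lambda$, and $\mu\cdot g$, $\mu\in M$, with the topology of the disjoint union of $\Lambda$ and $M$. For $x\in S$, the family $\Q(x)$ of {\it active} functions consists of all $\lambda\cdot f$ and of those $\mu\cdot g$ which vanish at $x$. Let $\partial q$ be the Clarke subdifferential. We have $\partial(\lambda\cdot f)=\lambda\cdot\partial f$, where $\partial f$ is the generalized Jacobian, and likewise for $g$. Hence $(q,x)\mapsto\partial q(x)$ is locally bounded and has a closed graph \cite[Section 2.6]{cla83}. Define the compact convex set
\[
Z(x)={\rm conv}\bigcup_{q\in\Q(x)}\partial q(x).
\]

\begin{definition}
A point $x\in S$ is a {\it Fritz John point} iff $0\in Z(x)$. The set of these points is denoted by $E$. A vector $v$ is a {\it descent vector} at $x\in S$ iff $\zeta\cdot v<0$ for all $\zeta\in Z(x)$. In this case $-v$ is an {\it ascent vector}.
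\end{definition}

By separation, a descent vector exists at $x\in S$ if and only if $x\notin E$. The pairs $(x,v)$ such that $v$ is a descent vector at $x$ form an open subset of $S\times\R^s$. In particular, $E$ is closed in $X$.

For $C^1$ data these are the notions of \cite{iva14}. Indeed, put $M^*(x)=\{\mu\in K^*\mid\mu\cdot g(x)=0\}$ and let $M^{**}(x)$ be its positive polar. Then $x\in E$ means that $\lambda\cdot Jf(x)+\mu\cdot Jg(x)=0$ for a nonzero pair $(\lambda,\mu)\in C^*\times M^*(x)$, and $v$ is a descent vector iff
\[
Jf(x)v\in-{\rm int}(C),\qquad Jg(x)v\in-{\rm int}(M^{**}(x)).
\]

\begin{definition}[cf.\ \cite{iva14}]
The problem (P) is {\it FJ-pseudoinvex} iff for all $x,y\in S$ with $f(y)<f(x)$ there is a descent vector $\eta(x,y)$ at $x$. It is {\it FJ-pseudoconvex} iff one can take $\eta(x,y)=y-x$.
\end{definition}

\begin{definition}
A point $x\in S$ is a {\it weak global minimizer} iff no $y\in S$ satisfies $f(y)<f(x)$. It is a {\it strict global minimizer} iff no $y\in S\setminus\{x\}$ satisfies $f(y)\le f(x)$.
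\end{definition}

\begin{definition}
The problem (P) is {\it coercive} iff $\{x\in S\mid\min_{\lambda\in\Lambda}\lambda\cdot f(x)\le t\}$ is compact for every $t\in\R$.
\end{definition}

Coercivity holds if $S$ is compact. For $C=\R^n_+$ it means that each objective has compact sublevel sets in $S$. In a coercive problem the sets $\{y\in S\mid f(y)\le a\}$ are compact, and so is the set of weak global minimizers.

\begin{lemma}\label{l1}
Let $c:[t_0,t_1]\to X$ be a $C^1$ curve with $c(t_1)\in S$. Suppose that $c'(t)$ is an ascent vector at $c(t)$ whenever $c(t)\in S$. Then $c$ lies in $S$, and $f(c(t))<f(c(t'))$ for $t<t'$.
\end{lemma}
\begin{proof}
Let $c(t)\in S$. By the closed graph property there are $a>0$ and an open neighbourhood of $\Q(c(t))$ in $\Q$ whose members satisfy $(q\circ c)'\ge a$ almost everywhere on a common neighbourhood of $t$. The remaining functions $\mu\cdot g$ are uniformly negative near $c(t)$. Hence $c$ is feasible slightly before the time $t$. Since $S$ is closed in $X$, the whole curve is feasible. The same inequality for $q=\lambda\cdot f$ gives the second claim.
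\end{proof}

Applying the lemma to a short segment, we recover the fact that every weak global minimizer belongs to $E$.

\begin{definition}
A smooth function $r:X\to\R$ is a {\it core function} iff $N=\{r\le0\}$ is compact, $r<0$ on $E$, $\nabla r\ne0$ on $\Sigma=\{r=0\}$, and at each $x\in\Sigma\cap S$ some ascent vector $v$ satisfies $\nabla r(x)\cdot v>0$.
\end{definition}

Gluing common ascent directions into a vector field goes back to Smale \cite{sma73}. Coordinates along a flow are also the tool of \cite{gsw99,kva25}.

\begin{lemma}\label{l2}
Let {\rm (P)} be coercive and $r$ a core function. Then there are a smooth vector field $V$ on $X$, with complete flow $\varphi_t$, and an open set $X_0$ with $N\cup S\subset X_0\subset X$, such that the following hold after $r$ is modified outside a neighbourhood of $N$.

{\rm (i)} $V=0$ on $E$, and $V(x)$ is an ascent vector at each $x\in S\setminus E$.

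{\rm (ii)} The map $(\theta,t)\mapsto\varphi_t(\theta)$ is a diffeomorphism of $\Sigma\times[0,\infty)$ onto $X_0\setminus{\rm int}(N)$, and $r(\varphi_t(\theta))=t$.
\end{lemma}
\begin{proof}
Write $X\setminus E$ as a countable union of open balls $U_i$, each with a vector $v_i$ which is an ascent vector on $U_i\cap S$ and satisfies $\nabla r\cdot v_i>0$ on $U_i\cap\Sigma$. Let $\beta_i\ge0$ be smooth on $\R^s$ and positive exactly on $U_i$. For rapidly decreasing $\eps_i>0$, the field $V=\sum\eps_i\beta_iv_i$ is smooth and bounded on $\R^s$ and vanishes outside $X\setminus E$. So it is complete on $X$ and satisfies (i). Multiplying it by a positive function, equal to $1$ outside a compact set, we arrange that $\nabla r\cdot V=1$ near $\Sigma$.

An orbit meets $\Sigma$ at most once. Hence $(\theta,t)\mapsto\varphi_t(\theta)$ is a diffeomorphism of $\Sigma\times\R$ onto an open set. Let $X_0$ be the union of this set and $N$, and redefine $r(\varphi_t(\theta))=t$ for $t\ge0$. This changes nothing for small $t$. By Lemma \ref{l1},
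\begin{equation}\label{back}
x\in S,\ t\ge0\quad\Longrightarrow\quad\varphi_{-t}(x)\in S,\quad f(\varphi_{-t}(x))\le f(x).
\end{equation}
If the backward orbit of $x\in S$ never met $N$, it would stay in a compact subset of $S\setminus E$. Then $\lambda_0\cdot f$ would decrease along it at a uniform rate, which is impossible. Thus $S\subset X_0$.
\end{proof}

From now on $r$ is regarded as a function on $X_0$. Its sublevel sets are compact.

\begin{lemma}\label{l3}
For each continuous $H:[0,\infty)\to(0,\infty)$ there is a smooth function $\chi:(-\infty,1)\to[0,\infty)$ with the following properties. It vanishes exactly on $(-\infty,0]$ and tends to $\infty$ at $1$, the function $\sqrt\chi$ is convex, and $\chi'\ge H(\chi)$ wherever $\chi\ge1$.
\end{lemma}
\begin{proof}
Take a smooth positive nonincreasing function $w$ on $(0,\infty)$ with integral $1$, such that $w(t)=1/(t\log^2t)$ near $0$ and $w(t)\le1/H(t^2)$ for $t\ge1$. Let $\omega$ be the inverse of $t\mapsto\int_0^tw$, extended by zero. It is convex and equals $\exp(-1/t)$ for small $t>0$. Put $\chi=\omega^2$.
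\end{proof}

Given $\chi$ and $0<\delta<1$, define
\begin{equation}\label{Psi}
\kappa(t)=\chi(t/\delta),\quad Y=\{r<\delta\},\quad\tau=\kappa\circ r,\quad\Psi(z)=\varphi_{\tau(z)}(z).
\end{equation}
The map $\Psi$ is the identity on $N$. In the coordinates of Lemma \ref{l2} it is $(\theta,t)\mapsto(\theta,t+\kappa(t))$. Hence it is a diffeomorphism of $Y$ onto $X_0$. Convexity of $\kappa$ and of $\sqrt\kappa$ gives
\begin{equation}\label{kap}
\kappa\le\delta\kappa',\qquad 2\kappa\kappa''\ge(\kappa')^2.
\end{equation}
Moreover $\kappa'\ge H(\kappa)/\delta$ where $\kappa\ge1$. Together with \eqref{kap}, this shows that for each $\tau_0>0$
\begin{equation}\label{steep}
\inf\{\kappa'(t)/H(\kappa(t))\mid\kappa(t)\ge\tau_0\}\to\infty\quad\text{as }\delta\to0.
\end{equation}

\section{Cone-pseudoconvex problems and changes of variables}\label{s3}

Crouzeix and Ferland \cite{cro82} showed that, for a differentiable quasiconvex function, pseudoconvexity amounts to minimality of the stationary points. The version for (P) in \cite{iva14} assumes quasiconvexity on all of $X$. We show that, up to a choice of coordinates, it is needed only on a convex neighbourhood of $E$.

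\begin{definition}[see \cite{iva14}]
A differentiable map $f$ is {\it quasiconvex} on a convex set $W$ iff $x,y\in W$ and $f(y)<f(x)$ imply $Jf(x)(y-x)\in-C$. A scalar function $q$ is {\it strictly quasiconvex} on $W$ iff $q<\max\{q(x),q(y)\}$ on the open segment $(x,y)$ for all distinct $x,y\in W$.
\end{definition}

\begin{theorem}\label{t1}
Let {\rm (P)} be coercive, with $C^2$ data, and let $W\subset X$ be an open convex set containing $E$. Suppose that $f$ is quasiconvex on $W$, and that every function $\mu\cdot g$ active at some point of $S\cap W$ is strictly quasiconvex on $W$. Then the following are equivalent.

{\rm (a)} Every Fritz John point is a weak global minimizer.

{\rm (b)} There is a smooth diffeomorphism $\Psi$ of an open convex set onto an open set $X_0$ with $S\subset X_0\subset X$, equal to the identity near $E$, such that the problem with data $f\circ\Psi$, $g\circ\Psi$ is FJ-pseudoconvex.
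\end{theorem}
\begin{proof}
Under (b), a descent vector exists at each feasible point which is not a weak global minimizer. This gives (a). Conversely, assume (a).

{\it Step 1: the set $W$.} We first show, by the argument of \cite{iva14}, that
\begin{equation}\label{onW}
x,y\in S\cap W,\ f(y)<f(x)\quad\Longrightarrow\quad y-x\text{ is a descent vector at }x.
\end{equation}
Let $q\in\Q(x)$. Since $x\notin E$, we have $\nabla q(x)\ne0$. The inequality $\nabla q(x)\cdot(y'-x)\le0$ holds for all $y'$ near $y$ if $q=\lambda\cdot f$, and for all $y'$ near $(x+y)/2$ if $q=\mu\cdot g$. A nonzero linear function has no local maximum, so \eqref{onW} follows.

The set $E$ is compact. Mollify the distance to ${\rm conv}(E)$, add a small multiple of $|z|^2$ and subtract a small constant. We get a smooth strongly convex $r$ with $r<0$ on $E$ and $N\subset W$. Let $x\in\Sigma\cap S$. There is $y_1\in S$ with $f(y_1)<f(x)$. A minimizer $y$ of $\lambda_0\cdot f$ on $S\cap\{f\le f(y_1)\}$ is a weak global minimizer, so $y\in E$. By \eqref{onW}, $x-y$ is an ascent vector at $x$, and $\nabla r(x)\cdot(x-y)\ge r(x)-r(y)>0$. Thus $r$ is a core function.

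Apply Lemma \ref{l2}. For a small $\delta_0>0$, the set $D=\{r\le\delta_0\}$ is convex, lies in $W$, and $r$ has not been modified on it. We use \eqref{Psi} with $\delta<\delta_0$, so that $Y$ is convex. The function $H$ and the number $\delta$ are chosen below.

{\it Step 2: reduction to an inequality.} Let $x=\Psi(z)$ and $y=\Psi(z_1)$ be feasible, with $f(y)<f(x)$, and let $q\in\Q(x)$. Put
\[
T=\tau(z),\quad T_1=\tau(z_1),\quad\sigma=T_1-T,\quad d=|z_1-z|>0,
\]
\[
k=\kappa'(r(z)),\quad p=k\nabla r(z)\cdot(z_1-z),\quad Q(w,t)=q(\varphi_t(w)).
\]
With derivatives taken at $(z,T)$, we must prove that
\[
\Delta:=Q_w\cdot(z_1-z)+Q_t\,p<0.
\]
If $r(z)\le0$, this follows from \eqref{back} and from \eqref{onW} applied to $z$ and $z_1$. So let $r(z)>0$. Strong convexity gives $r(z_1)-r(z)\ge\nabla r(z)\cdot(z_1-z)+\nu d^2$ with a constant $\nu>0$. Convexity of $\sqrt\kappa$ gives $k(r(z_1)-r(z))\le2\sqrt{TT_1}-2T$. Therefore
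\begin{equation}\label{gain}
\sigma-p\ge\nu kd^2+\xi^2,\qquad\xi:=|\sqrt{T_1}-\sqrt T|.
\end{equation}

{\it Step 3: large $k$.} We write $B=B(T)\ge1$ for a continuous nondecreasing bound, independent of $\chi$ and $\delta$, which is enlarged finitely many times. By coercivity, a bound on $T$ confines $x$ and $y$ to a compact subset of $S$. Hence $T_1\le B$, $|Q_w|\le B$ and $Q_t\ge1/B$.

If $\sigma>0$, then $\lambda_0\cdot f$ grows at a rate at least $1/B$ along the feasible orbit from $\varphi_T(z_1)$ to $y$. Thus
\[
\sigma/B\le\lambda_0\cdot\big(f(y)-f(\varphi_T(z_1))\big)\le\lambda_0\cdot\big(f(\varphi_T(z))-f(\varphi_T(z_1))\big)\le Bd.
\]
If $\sigma\le-B^2d$, then $p<\sigma$ gives $\Delta<0$. So, after enlarging $B$, we may assume that $|\sigma|\le Bd$. Since $q(y)\le q(x)$, Taylor's formula gives
\[
0\ge Q_w\cdot(z_1-z)+Q_t\sigma-Bd^2.
\]
By \eqref{gain}, $\Delta\le(B-\nu k/B)d^2$. This is negative if $k>H(T):=B(T)^2/\nu$. Choose $\chi$ for this $H$. Then the case $T\ge1$ is settled.

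{\it Step 4: the remaining case.} Here $T<1$ and $k\le H(1)$, so $T\le\delta k\le\delta H(1)$. From now on $B,B_1,B_2$ are constants. For small $\delta$ we have $x\in D$.

The function $P(w,t)=\nabla q(x)\cdot\varphi_t(w)$ has the same first derivatives at $(z,T)$ as $Q$. Also $P_{ww}=O(t)$, because $\varphi_0$ is the identity. If $0\le t\le T_1$ and $\varphi_t(z_1)\in W$, then \eqref{back} and \eqref{onW} give $P(z_1,t)<P(z,T)$. Expanding first in $w$ and then in $t$, we obtain
\begin{equation}\label{lin}
\Delta<-Q_t\,(t-T-p)+B\big(Td^2+|t-T|d+|t-T|^2\big).
\end{equation}

Let $d\le d_0$, where $d_0>0$ is a small constant independent of $\delta$. Then $r(y)\le\delta+T+Bd_0\le\delta_0$, so we may take $t=T_1$. We have $|\sigma|\le Bd$ and $|\sigma|\le\xi^2+2\xi\sqrt T$. Hence, if $d_0$ is small enough, the last term in \eqref{lin} is at most
\[
B_1(Td^2+\xi^2d+2\xi\sqrt T\,d)\le\xi^2/B+B_2Td^2.
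\]
By \eqref{gain}, $\Delta<(B_2\delta-\nu/B)kd^2<0$ for small $\delta$.

Let $d>d_0$, and take $t=0$. We have $\nabla r(z)\cdot(z_1-z)\le\delta-\nu d_0^2$, so $-T-p\ge k(\nu d_0^2-2\delta)$. The last term in \eqref{lin} is $O(T)=O(\delta k)$. Again $\Delta<0$ for small $\delta$.
\end{proof}

\section{FJ-pseudoinvex problems and geodesics}\label{s4}

We now drop all convexity assumptions. The feasible set and the solution set may then have nontrivial topology, and we replace segments by geodesics. Making level sets convex by a rapidly growing conformal factor is a classical device. Here it is combined with the map $\Psi$, which lets us control all active functions at once.

\begin{definition}
An {\it admissible metric} is a complete smooth Riemannian metric on a connected open set $X_0$ with $S\subset X_0\subset X$. The problem (P) is {\it geodesically FJ-pseudoconvex up to $\eps$} iff, in some admissible metric, every geodesic from a point $x\in S$ to a point $y\in S$ with $f(y)\le f(x)-\eps e$ starts with a descent vector at $x$.
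\end{definition}

By the Hopf--Rinow theorem, any two points of $X_0$ are joined by a minimizing geodesic.

We use the usual gap function of vector optimization (see, for instance, \cite{tan24}). For a coercive problem put
\[
\vartheta(a)=\sup_{y\in S}\min_{\lambda\in\Lambda}\lambda\cdot(a-f(y)),\qquad\gamma=\vartheta\circ f,\qquad S_\eps=\{x\in S\mid\gamma(x)\le\eps\}.
\]
The function $\vartheta$ is finite, Lipschitz and nondecreasing for $\le$, and $\vartheta(a+te)=\vartheta(a)+t$. The sets $S_\eps$ are compact. On $S$ we have $\gamma\ge0$, with equality exactly at the weak global minimizers.

\begin{lemma}\label{l4}
Let {\rm (P)} be coercive, let every Fritz John point be a weak global minimizer, and let $\eps>0$. Then there is a core function $r$ with $\gamma<\eps$ on $N\cap S$. If $f$ is smooth, we can arrange that $r=\tilde\vartheta\circ f$ near $S_\eps$, where $\tilde\vartheta$ is smooth and $\nabla\tilde\vartheta\in{\rm ri}(\Lambda)$ everywhere.
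\end{lemma}
\begin{proof}
Take a smooth $\beta:X\to[0,1]$ with compact support, equal to $1$ near $S_\eps$. The compact set $A=\{x\in S\mid\eps/4\le\gamma(x)\le\eps\}$ does not meet $E$. We construct a smooth $\tilde\gamma$ such that $|\tilde\gamma-\gamma|<\eps/8$ on the support of $\beta$, and such that at each point of $A$ it has a positive derivative along some ascent vector.

Each point of $A$ is the centre of a ball with the following property: for some $v$ and $a>0$, the vector $v$ is an ascent vector at the feasible points of the ball, and $f(z+tv)\ge f(z)+tae$ within the ball for $t\ge0$. There $\gamma(z+tv)\ge\gamma(z)+ta$. Finitely many concentric balls of half the radius cover $A$, so a sufficiently fine mollification of $\gamma$ has the required properties.

If $f$ is smooth, we mollify $\vartheta$ instead. The result $\vartheta_1$ is nondecreasing and satisfies $\vartheta_1(a+te)=\vartheta_1(a)+t$, so $\nabla\vartheta_1\in\Lambda$. We take $\tilde\gamma=(1-t)\vartheta_1\circ f+t\lambda_0\cdot f$ with a small $t>0$.

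By Sard's theorem, $\beta\tilde\gamma+(1-\beta)\eps$ has a regular value in $(3\eps/8,5\eps/8)$. Subtract this value and call the result $r$. Then $N$ is compact, $r<0$ on $E$, $\Sigma\cap S\subset A$, and $\gamma<3\eps/4$ on $N\cap S$.
\end{proof}

We now describe the metrics. Let $S$ be connected, and let $r$, $V$, $X_0$ be as in Lemma \ref{l2}. We keep only the component of $X_0$ that contains $S$, together with the corresponding parts of $N$ and $\Sigma$. Fix a smooth Riemannian metric $G_0$ on $X$ and a number $\alpha\in(0,1]$. Lengths, $\grad$ and $\Hess$ refer to $G_0$. With the notation \eqref{Psi}, choose a smooth function $u$ on $(-\infty,\delta)$ such that
\[
u=\alpha\kappa\ \text{ where }\kappa\le1,\qquad u'\ge\alpha\kappa',\qquad\int_0^\delta\exp u=\infty.
\]
The metric $\exp(2u\circ r)G_0$ on $Y$ is complete. Its image $G_\delta$ under $\Psi$ is therefore admissible.

Up to parametrization, a nonconstant geodesic of $G_\delta$ is a curve $\tilde c=\Psi\circ c$, where $c:[0,d]\to Y$ has unit $G_0$-speed and
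\begin{equation}\label{geo}
\nabla_{c'}c'=u'(\rho)(\grad r-\rho'c'),\qquad\rho=r\circ c.
\end{equation}
We write $\tau(t)=\kappa(\rho(t))$, and we evaluate $u',\kappa',\kappa''$ at $\rho(t)$. Then
\begin{equation}\label{rho}
\rho''=\Hess r(c',c')+u'(|\grad r|^2-\rho'^2),\qquad\tau''=\kappa''\rho'^2+\kappa'\rho'',
\end{equation}
\begin{equation}\label{vel}
\tilde c\,'=J\varphi_\tau(c)\,c'+\tau'\,V(\tilde c).
\end{equation}
Fix $b,B_0>0$ such that $|\grad r|\ge2b$ and $|\Hess r|\le B_0$ on $\{0\le r\le1\}$.

If the data are $C^2$ and $q\in\Q$, the chain rule and \eqref{geo} give
\begin{equation}\label{second}
(q\circ\tilde c)''\ge\Hess(q\circ\varphi_\tau)(c',c')-B(\tau)\big(|\tau'|+\tau'^2+u'\big)+dq(V(\tilde c))\,\tau'',
\end{equation}
where $\tau$ is frozen in the first term. Here $B$ is a continuous nondecreasing function independent of $q$, $\alpha$, $\chi$ and $\delta$. We choose it so that $B(\tau)$ also bounds the absolute value of the first term.

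\begin{lemma}\label{l5}
Given $\eps>0$, one can choose $\chi$ so that the following holds for each $\tau_0\in(0,1]$ and all sufficiently small $\delta$. Let $\tilde c$ be a nonconstant geodesic of $G_\delta$ from $x\in S$ to $y\in S$ with $\tau(0)\ge\tau_0$, and suppose that $\tilde c\,'(0)$ is not a descent vector. Then $f(y)>f(x)-\eps e$. If the data are $C^2$, then moreover $f(y)\not\le f(x)$.
\end{lemma}
\begin{proof}
The field $V$ consists of ascent vectors on each compact set $S\cap\{0\le r\le T\}$. By \eqref{vel}, there is a smooth increasing function $L\ge1$ on $[0,\infty)$ with this property: at feasible points of $\tilde c$, the vector $\tilde c\,'$ is an ascent vector if $\tau'\ge L(\tau)$, and a descent vector if $\tau'\le-L(\tau)$.

By compactness, there is also a continuous nonincreasing $\ell:[0,\infty)\to(0,1]$ with the following property. Let $z,z_1\in\{0\le r\le1\}$, $x=\varphi_T(z)\in S$ and $x_1=\varphi_{T_1}(z_1)$, where $\dist(z,z_1)\le\ell(T)$ and $|T_1-T|\le\ell(T)$. Then
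\begin{equation}\label{near}
f(x_1)>f(x)-\eps e,\quad\text{and, for $C^2$ data,}\quad dq(V(x_1))\ge\ell(T)\ \text{ for }q\in\Q(x).
\end{equation}
Neither $L$ nor $\ell$ depends on $\chi$ or $\delta$. Choose $\chi$ for
\[
H(T)=\frac{L'(T)L(T)+(1+B(T))L(T+2)^2}{\ell(T+1)},
\]
with $B=0$ if the data are not $C^2$.

By \eqref{steep}, for small $\delta$ the following hold wherever $\tau\ge\tau_0/2$ and $|\tau'|\le L(\tau)$. First, $|\rho'|\le b$ and $u'\ge1+B_0/b^2$, so $\rho''\ge b^2u'$ by \eqref{rho}. Second,
\begin{equation}\label{turn}
\tau''\ge b^2\kappa'u'>L'(\tau)L(\tau)+\frac{8L(\tau+2)^2}{\tau_0\,\ell(\tau+1)},\qquad b^2\ell(\tau+1)\kappa'>4B(\tau)L(\tau)^2.
\end{equation}
In particular, while $\tau\ge\tau_0/2$, each of the functions $\tau'\pm L(\tau)$ has a positive derivative at its zeros.

Put $T=\tau(0)$ and $h=\tau_0\ell(T)/2$. By hypothesis $\tau'(0)>-L(T)$. Let $t_1$ be the first time at which $\tau'\ge L(\tau)$, or $t_1=d$ if there is none. As long as $t<t_1$ and $|\tau-T|\le h$, we have $|\tau'|<L(\tau)\le L(T+1)$ and, by \eqref{turn}, $\tau''\ge4L(T+1)^2/h$. This can last for a time at most $h/(2L(T+1))$, during which $\tau$ changes by at most $h/2$. Hence $t_1\le h$ and $|\tau-T|\le h$ on $[0,t_1]$. So \eqref{near} applies to all points of $\tilde c([0,t_1])$.

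If $t_1<d$, the inequality $\tau'\ge L(\tau)$ persists on $[t_1,d]$, and Lemma \ref{l1} applies there. Thus in all cases $x_1=\tilde c(t_1)$ is feasible and $f(x_1)\le f(y)$, strictly if $t_1<d$. The first claim follows from \eqref{near}.

Let the data be $C^2$. If $t_1=0$, then $f(x)<f(y)$ and we are done. Otherwise take $q\in\Q(x)$ with $(q\circ\tilde c)'(0)\ge0$. By \eqref{second}, \eqref{near} and \eqref{turn},
\[
(q\circ\tilde c)''\ge u'\big(b^2\ell(T)\kappa'-4B(\tau)L(\tau)^2\big)>0\quad\text{on }[0,t_1].
\]
Hence $q(x_1)>q(x)$. Since $x_1$ is feasible, $q$ must be of the form $\lambda\cdot f$. Then $\lambda\cdot f(y)\ge\lambda\cdot f(x_1)>\lambda\cdot f(x)$.
\end{proof}

\begin{theorem}\label{t2}
Let {\rm (P)} be a coercive problem with locally Lipschitz data and connected feasible set. Then the following are equivalent.

{\rm (a)} Every Fritz John point is a weak global minimizer.

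{\rm (b)} The problem is FJ-pseudoinvex.

{\rm (c)} For every $\eps>0$ the problem is geodesically FJ-pseudoconvex up to $\eps$.
\end{theorem}
\begin{proof}
The equivalence of (a) and (b) is the separation argument of \cite{iva14}: descent vectors exist exactly at the points of $S\setminus E$.

Assume (c), and let $x,y\in S$ with $f(y)<f(x)$. Then $f(y)\le f(x)-\eps e$ for some $\eps>0$. A geodesic from $x$ to $y$ in the corresponding metric supplies a descent vector at $x$. This proves (b).

Assume (a), and let $\eps>0$. Take $r$ from Lemma \ref{l4}, the Euclidean metric as $G_0$, $\alpha=1$, and $\chi$ from Lemma \ref{l5}. The set $\{x\in S\mid\gamma(x)\ge\eps\}$ is closed in $X_0$ and misses $N$. Since $r$ has compact sublevel sets, $r\ge2\tau_0$ on this set for some $\tau_0\in(0,1]$. Take $\delta<\tau_0$ as small as Lemma \ref{l5} requires.

Let $x=\Psi(z)$ and $y$ be feasible, with $f(y)\le f(x)-\eps e$. Then $\gamma(x)\ge\eps$, so $\tau(z)=r(x)-r(z)\ge\tau_0$. By Lemma \ref{l5}, every geodesic of $G_\delta$ from $x$ to $y$ starts with a descent vector.
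\end{proof}

\section{Geodesically pseudoconvex vector problems over cones}\label{s5}

The tolerance in Theorem \ref{t2} allows us to ignore a neighbourhood of $E$, where the cones of descent vectors degenerate. In this section we remove it. The data are assumed smooth.

\begin{definition}
The problem (P) is {\it geodesically FJ-pseudoconvex} iff, in some admissible metric, every minimizing geodesic from $x\in S$ to $y\in S$ with $f(y)<f(x)$ starts with a descent vector at $x$. It is {\it strictly} geodesically FJ-pseudoconvex iff this holds whenever $y\ne x$ and $f(y)\le f(x)$.
\end{definition}

Such a problem is FJ-pseudoinvex with a kernel satisfying $\exp_x\eta(x,y)=y$ and $|\eta(x,y)|=\dist(x,y)$ in that metric.

To treat ordinary inequalities separately, write $K=K_0\times\R^l_+$, $g=(g_0,g_1,\dots,g_l)$ and $e'=(e_0',1,\dots,1)$. Either factor may be absent, so this does not restrict $K$.

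\begin{definition}
A Fritz John point $x$ with multipliers $(\lambda,\mu)$ is {\it regular} iff the following hold.

(R1) The matrix formed by the rows of $Jf(x)$ and $Jg_0(x)$ and by the gradients $\nabla g_j(x)$ with $j\ge1$, $g_j(x)=0$ has rank one less than its number of rows.

(R2) $\nabla^2(\lambda\cdot f+\mu\cdot g)(x)(v,v)>0$ for every $v\ne0$ such that $Jf(x)v\in-C$ and $\mu_j\nabla g_j(x)\cdot v=0$ for $j=1,\dots,l$.
\end{definition}

\begin{remark}
The rows in (R1) are dependent at every Fritz John point, so (R1) asks for the largest possible rank. It makes the multipliers unique up to a positive factor. For a scalar problem with inequality constraints and $\lambda\ne0$, regularity is linear independence of the active gradients together with the strong second-order sufficient condition.
\end{remark}

Given a metric $G_0$, consider the following condition at a point $x\in S$:
\[
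q\in\Q(x),\ v\ne0,\ Jf(x)v\le0,\ dq(v)=0\quad\Longrightarrow\quad\Hess q(v,v)>0. \tag{SO}
\]
By compactness of $\Q$ and of the unit sphere, the points where (SO) holds form an open subset of $S$.

We shall replace $g_j$ by $(\exp(kg_j)-1)/k$ for $j\ge1$, as is common in multiplier methods. This rescaling does not change $S$, $E$ or the descent vectors.

\begin{lemma}\label{l6}
Suppose that $E$ is compact and its points are regular. After such a rescaling, there is a smooth metric $G_0$ on $X$ for which {\rm (SO)} holds on $E$.
\end{lemma}
\begin{proof}
Normalize the multipliers by $\lambda\cdot e+\mu\cdot e'=1$. Being unique, they are continuous on $E$. Let $\mathcal L_x$ be the quadratic form in (R2). The rescaling adds $k\sum_{j\ge1}\mu_j(\nabla g_j\cdot v)^2$ to it. So for large $k$ we have $\mathcal L_x(v,v)>0$ on the compact set
\[
A=\{(x,v)\mid x\in E,\ |v|=1,\ Jf(x)v\le0\}.
\]
Norms in this proof are Euclidean.

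There is $\eps_0>0$ such that (R1) remains true on $E$ when all $j\ge1$ with $g_j(x)\ge-3\eps_0$ are counted. Otherwise a limit point in $E$ would have two independent relations among the rows in (R1). Put $h=\lambda_0\cdot f$, and choose $a\in(0,1)$ with $a|h|<\eps_0$ on $E$. Let $\beta$ be smooth and nondecreasing, constant on $(-\infty,-2\eps_0]$, with $\beta(t)=t$ for $t\ge-\eps_0$. Define
\[
F=\big(f-he,\ g_0-ahe_0',\ \beta(g_1-ah),\dots,\beta(g_l-ah)\big),
\]
where the first component takes values in $\lambda_0^\perp$.

We claim that $F''(x)(v,v)$ lies in the range of $JF(x)$ for $x\in E$. If $\beta'$ vanishes at $g_j(x)-ah(x)$, then so does $\beta''$, and the $j$-th component of $F$ has zero first and second derivatives. Delete these indices. Those that remain include the active ones and satisfy $g_j(x)\ge-3\eps_0$. Hence the range of the Jacobian of the remaining part of $(f,g)$ is the hyperplane orthogonal to $(\lambda,\mu)$. This hyperplane does not contain $(e,ae')$, which spans the kernel of the surjective linear map
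\[
(y,y')\mapsto\big(y-(\lambda_0\cdot y)e,\ y'-a(\lambda_0\cdot y)e'\big).
\]
So the remaining part of $JF(x)$ is surjective, and the claim follows.

Let $G_0(v,v)=|v|^2+R|JF\,v|^2$ with $R>0$. This is the metric of the graph of $\sqrt R\,F$. Its Christoffel vector $\Gamma(v,v)$ therefore minimizes $|w|^2+R|F''(v,v)-JF\,w|^2$ over $w$. Since $\Hess F(v,v)=F''(v,v)-JF\,\Gamma(v,v)$, we get
\[
|\Hess F(v,v)|^2\le\min_w\big(|w|^2/R+|F''(v,v)-JF\,w|^2\big).
\]
On $A$ the right side is continuous and, by the claim, decreases to $0$ as $R\to\infty$. By Dini's theorem the convergence is uniform. Thus, uniformly on $A$ and in $q\in\Q(x)$, the number $\Hess q(v,v)$ equals $\Hess h(v,v)+o(1)$ if $q$ comes from $f$, and $a\Hess h(v,v)+o(1)$ if $q$ comes from $g$.

The Hessian of the Lagrangian at its critical point does not depend on the metric. Hence
\[
\mathcal L_x(v,v)=(\lambda\cdot e+a\,\mu\cdot e')\Hess h(v,v)+o(1).
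\]
The coefficient lies in $[a,1]$. So $\Hess h(v,v)$ has a positive lower bound on $A$ that is independent of large $R$, and (SO) follows.
\end{proof}

We shall use an elementary fact twice. If $\psi\in C^2[0,d]$, $\psi'(0)\ge0$ and $\psi(d)\le\psi(0)$, then $\psi$ attains its maximum at some $t<d$, and there $\psi'(t)=0$ and $\psi''(t)\le0$.

\begin{lemma}\label{l7}
Let {\rm (P)} be coercive. Suppose that every point of $E$ is a strict global minimizer and satisfies {\rm (SO)}. Then for small $\eps>0$ condition {\rm (SO)} holds on $S_\eps$, and the following is true. If $x\in S_\eps$, $y\in S\setminus\{x\}$ and $f(y)\le f(x)$, then there is a unique $G_0$-shortest path in $X$ from $x$ to $y$. It starts with a descent vector and lies in $S\cap\{f\le f(x)\}$.
\end{lemma}
\begin{proof}
The compact sets $S_\eps$ decrease to $E$, which gives the first claim. Suppose that the second fails for pairs $(x_k,y_k)$ with $\gamma(x_k)\to0$. Passing to a subsequence, we have $x_k\to x\in E$ and $y_k\to y\in S$ with $f(y)\le f(x)$. Strictness gives $y=x$. So for large $k$ the shortest path is a unique unit speed geodesic $c_k$, whose length tends to $0$. We may assume that $c_k'\to v$ uniformly. Then $Jf(x)v\le0$.

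Three failures are possible. If $c_k'(0)$ is not a descent vector, the elementary fact applies to $q_k\circ c_k$ for some $q_k\in\Q(x_k)$. If $c_k$ leaves $S$, some $q_k=\mu_k\cdot g$ has a positive interior maximum along $c_k$. If $c_k$ leaves $\{f\le f(x_k)\}$, some $q_k=\lambda_k\cdot f$ has an interior maximum along $c_k$. In each case a limit $q$ of the $q_k$ belongs to $\Q(x)$ and satisfies $dq(v)=0$ and $\Hess q(v,v)\le0$. This contradicts (SO).
\end{proof}

\begin{theorem}\label{t3}
Let {\rm (P)} be a coercive problem with smooth data and connected feasible set, all of whose Fritz John points are regular. Then {\rm (P)} is strictly geodesically FJ-pseudoconvex if and only if every Fritz John point is a strict global minimizer.
\end{theorem}
\begin{proof}
If the problem is strictly geodesically FJ-pseudoconvex, a minimizing geodesic supplies a descent vector at each feasible point which is not a strict global minimizer. Such a point is not in $E$. We prove the converse.

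{\it Step 1: choice of the parameters.} The set $E$ coincides with the set of weak global minimizers, so it is compact. Take $G_0$ from Lemma \ref{l6}, $\eps$ from Lemma \ref{l7}, and $r$, $\tilde\vartheta$ from Lemma \ref{l4}. Apply Lemma \ref{l2}. Then $r=\tilde\vartheta\circ f$ near $N\cap S$. Since $\vartheta$ and $\tilde\vartheta$ are nondecreasing,
\begin{equation}\label{lower}
x\in N\cap S,\quad y\in S,\quad f(y)\le f(x)\quad\Longrightarrow\quad y\in N.
\end{equation}

Let $x\in\Sigma\cap S$, and let $v$ be a unit vector with $w:=Jf(x)v\le0$ and $dr(v)=0$. The function $\lambda\mapsto\lambda\cdot w$ is nonpositive on $\Lambda$ and vanishes at $\lambda_1=\nabla\tilde\vartheta(f(x))\in{\rm ri}(\Lambda)$. So it vanishes on $\Lambda$. Hence $\nabla\tilde\vartheta\cdot w\equiv0$ and $\nabla^2\tilde\vartheta(w,w)=0$. By (SO),
\[
\Hess r(v,v)=\Hess(\lambda_1\cdot f)(v,v)>0.
\]
By compactness we can fix $\alpha\in(0,1]$ so that, for all such $x,v$ and all $q\in\Q(x)$,
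\begin{equation}\label{alpha}
dq(V(x))\Hess r(v,v)>\alpha B(1),
\end{equation}
where $B$ is the function in \eqref{second}. Finally, take $\chi$ from Lemma \ref{l5}.

We show that $G_\delta$ has the required property for small $\delta$. Suppose not. Then there are $\delta_k\to0$ and minimizing geodesics $\tilde c_k$ of $G_{\delta_k}$, parametrized on $[0,d_k]$ as in \eqref{geo}, from $x_k\in S$ to $y_k\in S\setminus\{x_k\}$, such that $f(y_k)\le f(x_k)$ and $\tilde c_k'(0)$ is not a descent vector. We pass to subsequences without further mention.

{\it Step 2: position of the geodesics.} By Lemma \ref{l5}, $\tau_k(0)\to0$. Hence $x_k\to x\in N\cap S$. By coercivity, $y_k\to y\in S$ with $f(y)\le f(x)$. By \eqref{lower} we have $y\in N$, and so $\tau_k(d_k)\to0$.

At a positive interior maximum of $\rho_k$, formula \eqref{rho} gives $4b^2\alpha\kappa'\le B_0$. There $\tau_k\le\delta_k\kappa'=O(\delta_k)$. Thus $\tau_k\to0$ uniformly, and $u=\alpha\kappa$ along $c_k$ for large $k$.

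Join the ends of $c_k$ to $N$ along orbits of $V$, at a cost $O(\delta_k)$. On $N$ the conformal factor is $1$, and elsewhere it is at least $1$. Since $c_k$ is minimizing, $\limsup d_k$ is at most the intrinsic $G_0$-distance from $x$ to $y$ in the compact manifold with boundary $N$. By Lemma \ref{l7} and \eqref{lower}, this is their $G_0$-distance in $X$. Therefore $d_k\to\dist(x,y)$.

{\it Step 3: direction of the geodesics.} We claim that the oscillation of $c_k'$ tends to $0$ on any intervals $I_k\subset[0,d_k]$ whose lengths tend to $0$. We may assume that $c_k(I_k)$ converges to a point $z\in N$. If $r(z)<0$, then $c_k$ is a $G_0$-geodesic on $I_k$, and the claim is clear.

If $r(z)=0$, take orthonormal fields $Z_1,\dots,Z_{s-1}$ near $z$ that are orthogonal to $\grad r$. By \eqref{geo},
\[
\frac d{dt}\Big(\exp(\alpha\tau_k)\langle c_k',Z_i\rangle\Big)=\exp(\alpha\tau_k)\langle c_k',\nabla_{c_k'}Z_i\rangle=O(1).
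\]
So the oscillation of each $\langle c_k',Z_i\rangle$ tends to $0$. Since $|c_k'|=1$, the same is true for the absolute value of the remaining component. That component is continuous, so its oscillation is at most twice the oscillation of its absolute value. The claim follows.

{\it Step 4: the case $x\ne y$.} By Step 2, the curves $c_k$ converge uniformly to the unique $G_0$-shortest path from $x$ to $y$. By Step 3, $c_k'(0)$ converges to its initial velocity $v$. By Lemma \ref{l7}, $v$ is a descent vector at $x$.

If $r(x)<0$, then $\tau_k'(0)=0$ for large $k$. If $r(x)=0$, then $dr(v)=\nabla\tilde\vartheta\cdot Jf(x)v<0$, so $\tau_k'(0)\le0$, and $V(x_k)$ is an ascent vector. In both cases \eqref{vel} shows that $\tilde c_k'(0)$ is a descent vector for large $k$. This is a contradiction.

{\it Step 5: the case $x=y$.} Now $d_k\to0$. If $r(x)<0$, then $\tilde c_k=c_k$ is a short $G_0$-geodesic, contrary to Lemma \ref{l7}. So $x\in\Sigma$. By Step 3, $c_k'\to v$ uniformly for some unit vector $v$.

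Choose $q_k\in\Q(x_k)$ such that $\psi_k=q_k\circ\tilde c_k$ satisfies $\psi_k'(0)\ge0$. We may assume that $q_k\to q\in\Q(x)$. Uniformly on $[0,d_k]$,
\begin{equation}\label{first}
\psi_k'=dq(v)+o(1)+a_k\tau_k',\qquad a_k:=dq_k(V(\tilde c_k))\to dq(V(x))>0.
\end{equation}
Since $\psi_k(d_k)\le\psi_k(0)$, there is $t_k$ with $\psi_k'(t_k)=0$ and $\psi_k''(t_k)\le0$. By \eqref{first}, $\tau_k'(t_k)\to-dq(v)/dq(V(x))$.

From \eqref{kap} and \eqref{rho} we obtain
\begin{equation}\label{tau2}
\tau_k''\ge\frac{\tau_k'^2}{2\tau_k}-\alpha\tau_k'^2+\kappa'\Hess r(c_k',c_k')+4b^2\alpha\kappa'^2,
\end{equation}
where the quotient is read as $0$ if $\tau_k=0$. Substituting in \eqref{second} at the time $t_k$ gives
\begin{equation}\label{final}
\begin{split}
0\ge{}&\Hess q(v,v)+o(1)-O(|\tau_k'|)+\frac{a_k\tau_k'^2}{2\tau_k}\\
&+\kappa'\big(a_k\Hess r(c_k',c_k')-\alpha B(1)\big)+4b^2\alpha a_k\kappa'^2.
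\end{split}
\end{equation}
The second line is a quadratic in $\kappa'$ that is bounded below independently of $k$. Since $\tau_k\to0$, inequality \eqref{final} forces $\tau_k'(t_k)\to0$. Hence $dq(v)=0$.

Next we show that $Jf(x)v\le0$. By \eqref{first}, $\liminf\tau_k'(0)\ge0$. Fix $\xi>0$. For large $k$, inequality \eqref{tau2} gives $\tau_k''>0$ wherever $\tau_k'=-\xi$. So $\tau_k'>-\xi$ on all of $[0,d_k]$. For $\lambda\in\Lambda$, integrating the derivative of $\lambda\cdot f\circ\tilde c_k$ and using \eqref{vel}, we get
\[
0\ge\frac{\lambda\cdot(f(y_k)-f(x_k))}{d_k}\ge\lambda\cdot Jf(x)v-\xi\,\lambda\cdot Jf(x)V(x)+o(1).
\]
As $\xi$ is arbitrary, $Jf(x)v\le0$. Now (SO) gives $\Hess q(v,v)>0$.

If $dr(v)\ne0$, then $\kappa'=\tau_k'/\rho_k'\to0$ at $t_k$, so the second line of \eqref{final} tends to $0$. If $dr(v)=0$, that line is nonnegative for large $k$ by \eqref{alpha}. In both cases the right side of \eqref{final} is positive for large $k$. This contradiction completes the proof.
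\end{proof}

\begin{remark}
Regularity was used only through Lemma \ref{l6}. The theorem remains true whenever (SO) holds on $E$ for some smooth metric.
\end{remark}

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{t3}, suppose that $f(x)-f(y)$ is not a boundary point of $C$ for any distinct $x,y\in E$. Then {\rm (P)} is FJ-pseudoinvex if and only if it is geodesically FJ-pseudoconvex.
\end{corollary}
\begin{proof}
Let (P) be FJ-pseudoinvex, and let $x\in E$, $y\in S$, $f(y)\le f(x)$. Then $x$ is a weak global minimizer, and hence so is $y$. Thus $y\in E$ and $f(x)-f(y)\in C\setminus{\rm int}(C)$, which gives $y=x$. So Theorem \ref{t3} applies. The converse is immediate.
\end{proof}

The first example illustrates Theorem \ref{t3}. It also shows that the additional assumption in Corollary \ref{cor} cannot be omitted.

\begin{example}\label{ex1}
Let $S=X$ be the complex plane without the origin, and let $C=\{(w,t)\in\R^2\times\R\mid|w|\le t\}$. Put
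\[
f(z)=(w,\psi(|w|)),\qquad w=z^k,\qquad\psi(t)=t^2+1/t,\qquad k\in\{1,2\}.
\]
The problem is coercive, and $E$ is the annulus $|\psi'(|w|)|\le1$. Use $w$ as a local coordinate. The rank of $Jf$ is $2$. At a point of $E$, a nonzero $v$ with $Jf\,v\in-C$ must be radial, and $\psi''>0$. So all points of $E$ are regular. If $z\in E$, $w_1=z_1^k$ and $f(z_1)\le f(z)$, then
\[
|w-w_1|\le\psi(|w|)-\psi(|w_1|)\le\psi'(|w|)(|w|-|w_1|)\le|w-w_1|.
\]
Strict convexity of $\psi$ gives $|w_1|=|w|$, and then $w_1=w$.

For $k=1$, the problem is therefore strictly geodesically FJ-pseudoconvex. Nevertheless, for $0<|a|<1$ the scalarization $a\cdot w+\psi(|w|)$ has a critical point on the ray through $a$ which is not a minimizer. So no admissible metric makes this scalarization geodesically pseudoconvex.

For $k=2$, all Fritz John points are weak global minimizers, but $f(-z)=f(z)$. Suppose that some admissible metric makes the problem geodesically FJ-pseudoconvex. Let $x$ lie on the outer boundary circle of $E$, and let $x_t$ be the point reached by moving outwards along the ray through $x$ for arc length $t>0$. Then $f(-x)<f(x_t)$. As $t\to0$, the unit descent vectors at $x_t$ converge to the inward radial unit vector $v$ at $x$. By the first variation formula, the derivative of the Lipschitz function $t\mapsto\dist(x_t,-x)$, where it exists, tends to $1$. So $\dist(x_t,-x)=\dist(x,-x)+t+o(t)$. By the same formula, every minimizing geodesic from $x$ to $-x$ starts with $v$. This geodesic is thus unique, and it depends continuously on $x$. The increment of the polar angle along it is an odd multiple of $\pi$, hence constant in $x$. But it changes sign when $x$ is replaced by $-x$, a contradiction.
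\end{example}

The next example shows that Theorem \ref{t2} needs the tolerance and that Theorem \ref{t3} needs a regularity assumption.

\begin{example}
Let $S=\R^2$, $C=\R_+$ and $f(x)=x_1^4+x_2^4-x_1^2x_2^2$. The problem is coercive, and its only Fritz John point is the strict global minimizer $0$. For $x=(1,0)$ and $y=(1.01,0.5)$ we have $f(y)<f(x)$ and $\nabla f(x)\cdot(y-x)>0$. In any smooth metric, the minimizing geodesic from $tx$ to $ty$, parametrized on $[0,1]$, has initial velocity $t(y-x)+O(t^2)$. By homogeneity, $f(ty)<f(tx)$, while this velocity is an ascent vector for small $t>0$.
\end{example}

Finally, coercivity cannot be omitted from Theorem \ref{t2}.

\begin{example}
Let $S=\R^2$, $C=\R_+$, $e=1$ and $f(x)=(1-x_1^2)\exp x_2$. There are no Fritz John points, so the problem is FJ-pseudoinvex. In any admissible metric, take a minimizing geodesic from $(-2,0)$ to $y=(2,0)$. We have $f=-3$ at both ends, and the geodesic crosses the line $x_1=0$, where $f>0$. At a point $x$ where $f$ is largest along the geodesic, we have $f(y)\le f(x)-3$, and the velocity is not a descent vector.
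\end{example}

\begin{thebibliography}{99}
\bibitem{ant21} T. Antczak and M. Studniarski: Vector critical points and cone efficiency in nonsmooth vector optimization, Taiwanese J. Math. 25 (2021) 183--206.
\bibitem{ben86} A. Ben-Israel and B. Mond: What is invexity?, J. Austral. Math. Soc. Ser. B 28 (1986) 1--9.
\bibitem{bou26} N. Boumal, C. Criscitiello and Q. Rebjock: Smooth, globally Polyak--\L ojasiewicz functions are nonlinear least-squares, arXiv:2604.07972, 2026.
\bibitem{cla83} F.H. Clarke: Optimization and Nonsmooth Analysis, Wiley, New York, 1983.
\bibitem{cra81} B.D. Craven: Invex functions and constrained local minima, Bull. Austral. Math. Soc. 24 (1981) 357--366.
\bibitem{cro82} J.-P. Crouzeix and J.A. Ferland: Criteria for quasi-convexity and pseudo-convexity: relationships and comparisons, Math. Program. 23 (1982) 193--205.
\bibitem{gsw99} L. Gr\"une, E.D. Sontag and F.R. Wirth: Asymptotic stability equals exponential stability, and ISS equals finite energy gain -- if you twist your eyes, Systems Control Lett. 38 (1999) 127--134.
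\bibitem{gut16} C. Guti\'errez, B. Jim\'enez, V. Novo and G. Ruiz-Garz\'on: Vector critical points and efficiency in vector optimization with Lipschitz functions, Optim. Lett. 10 (2016) 47--62.
\bibitem{han81} M.A. Hanson: On sufficiency of the Kuhn--Tucker conditions, J. Math. Anal. Appl. 80 (1981) 545--550.
\bibitem{iva10} V.I. Ivanov: On a theorem due to Crouzeix and Ferland, J. Global Optim. 46 (2010) 31--47.
\bibitem{iva14} V.I. Ivanov: Optimality conditions with generalized convex vector problems over cones, arXiv:1408.5458, 2014.
\bibitem{iva24} V.I. Ivanov: First and second order necessary and sufficient optimality conditions of Fritz John type for vector problems over cones, arXiv:2405.11593, 2024.
\bibitem{kva25} M.D. Kvalheim and E.D. Sontag: Global linearization of asymptotically stable systems without hyperbolicity, arXiv:2502.07708, 2025.
\bibitem{mar85} D.H. Martin: The essence of invexity, J. Optim. Theory Appl. 47 (1985) 65--76.
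\bibitem{nis25} A. Nishioka: Revisiting invex functions: explicit kernel constructions and characterizations, arXiv:2510.05523, 2025.
\bibitem{osu98} R. Osuna-G\'omez, A. Rufi\'an-Lizana and P. Ru\'iz-Canales: Invex functions and generalized convexity in multiobjective programming, J. Optim. Theory Appl. 98 (1998) 651--661.
\bibitem{pin94} R. Pini: Convexity along curves and invexity, Optimization 29 (1994) 301--309.
\bibitem{rap91} T. Rapcs\'ak: Geodesic convexity in nonlinear optimization, J. Optim. Theory Appl. 69 (1991) 169--183.
\bibitem{sma73} S. Smale: Global analysis and economics I: Pareto optimum and a generalization of Morse theory, In: Dynamical Systems, Ed. M. Peixoto, pp. 531--544, Academic Press, New York, 1973.
\bibitem{son26} E.D. Sontag: Smooth globally PLI functions are nonlinear least-squares, and so are their gradient-dominated cousins, arXiv:2608.08849, 2026.
\bibitem{tan24} H. Tanabe, E.H. Fukuda and N. Yamashita: New merit functions for multiobjective optimization and their properties, Optimization 73 (2024).
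\end{thebibliography}

\end{document}
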